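\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hsp}{h_{\mathrm{sp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{What Gradient Descent Learns from a Cost-Sensitive Multi-Class Positive-Unlabeled Risk in Kernel and Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost-sensitive objective CSMPU for multi-class positive-unlabeled learning charges nothing for confusing two observed classes, yet models trained with it tell these classes apart. We ask what decides between them. The value of the objective does not: with the sigmoid loss, every labeling of the accepted inputs occurs along a minimizing sequence. We therefore study plain stochastic gradient descent on fresh samples, with known priors and fixed features. In two regimes, the leading observed classes take turns being predicted, with frequencies given by the \emph{sparsemax of twice the posterior}. The first regime is a Gaussian kernel of shrinking bandwidth with a bounded input density, where the law holds on average over inputs. The second is the sigmoid loss on a finite input space, with positive generic posteriors and a strictly diagonally dominant inverse Gram matrix. There the law holds at every input and from every initialization, with high probability for small constant steps. The limiting time-averaged error is at most $4-2\sqrt2\approx1.172$ times that of the best classifier with optimal detection, and this constant is sharp. Without even weak diagonal dominance the guarantee fails. In a planar example, training from zero minimizes the objective and misclassifies nearly all the data, although the model contains a nearly perfect classifier.
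\end{abstract}

\section{Introduction}
In multi-class positive-unlabeled (MPU) learning, labeled examples are available for several \emph{observed} classes, while one further class appears only in an unlabeled pool. The usual approach rewrites the classification risk in terms of the available distributions \cite{xu}. The rewritten risk contains negative terms that invite overfitting, and later methods modify it to avoid this \cite{shu,esa}.

Zhang, Li, Hua and Yang \cite{csmpu} recently proposed such a method, called CSMPU. It sets the cost of confusing two observed classes to zero, and on an unlabeled example it penalizes only the largest observed score. The design aims at detection, that is, at separating the observed classes from the remaining one. Nevertheless, the reported multi-class accuracy is often high. On eight-class MNIST it exceeds $95\%$ for two of the three tested priors, even without risk correction. This raises a question: \emph{if confusing observed classes is free, which observed class does the trained model predict, and how often is it right?}

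The standard tools cannot answer it. Estimation error bounds \cite{xu,shu,esa,csmpu} show that the objective is nearly minimized. Calibration arguments, including those for inconsistent surrogates \cite{struminsky}, turn the objective value into an error bound. We will see that near-minimizers of CSMPU can assign the observed labels arbitrarily, so the answer depends on the optimizer. Existing analyses of optimizer bias in linear models treat smooth losses that do not saturate on mistakes, with hard labels \cite{soudry} or soft labels \cite{thr}. CSMPU with the sigmoid loss is nonconvex, saturates on both sides, and is nondifferentiable exactly where the predicted observed class changes.

We answer the question for stochastic gradient descent (SGD) on the uncorrected objective, with scores that are linear in fixed features.
\begin{itemize}
\item \textbf{A limit law.} Let $\eta$ be the vector of observed-class posteriors. Training rejects an input when the unobserved class has posterior above $1/2$. Otherwise it predicts the observed classes with frequencies $\operatorname{sparsemax}(2\eta)$. We prove this on average over inputs for Gaussian kernels of shrinking bandwidth (Theorem~\ref{thm:kernel}). For the sigmoid loss and generic finite distributions, we prove it at the support vectors of a nondegenerate detection problem, provided gradient flow minimizes the objective and the step is small (Theorem~\ref{thm:sv}).
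\item \textbf{A sharp error bound.} The error of this law is at most $4-2\sqrt2$ times that of the best classifier with optimal detection, for any number of classes (Theorem~\ref{thm:error}).
\item \textbf{The features for which it holds.} In the finite setting, gradient flow minimizes the objective from every initialization, and the law holds everywhere, if the inverse Gram matrix is strictly diagonally dominant. If that matrix is not even weakly dominant, the error can be arbitrarily close to one (Theorem~\ref{thm:dom}). With dependent features this can happen from zero initialization (Theorem~\ref{thm:fail}).
\end{itemize}

Several ideas come from other settings. The error bound is modeled on that of Cover and Hart for nearest neighbors \cite{ch}. Herding extracts frequencies from the cycling of a perceptron \cite{welling,gelfand}, and overloaded max-weight queues grow at rates given by a projection \cite{sw}. Our local analysis follows Soudry \emph{et al.}\ \cite{soudry} in tracking the distance to a logarithmic ray. Hsu \emph{et al.}\ \cite{hsu} gave the inverse Gram criterion for all points to be support vectors. The closest result that we know is due to Thrampoulidis \cite{thr}: under cross-entropy with soft labels, score differences converge to log-odds. There the loss dictates those differences, whereas here it leaves them free.

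Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:sp} defines the limiting classifier and bounds its error. Section~\ref{sec:th} analyzes training, Section~\ref{sec:fail} gives the planar example, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{The CSMPU Objective}
There are $K=k-1\ge2$ observed classes and an unobserved class $k$. Class $j$ has known prior $\pi_j$, input distribution $p_j$ and posterior $\eta_j(x)$. The unlabeled distribution is $p_u=\sum_j\pi_jp_j$, with expectation $\E_u$. Unless stated otherwise, sums and maxima over classes below run over $1,\dots,K$. Put
\[
\beta_j=2\eta_j,\qquad B=\sum_j\beta_j=2(1-\eta_k),\qquad \chi=\operatorname{sign}(B-1).
\]
We assume throughout that $\eta_k\ne1/2$ almost surely, and call $x$ \emph{accepted} if $\chi(x)=1$.

Let $\ell$ be a constant-sum loss and $s(z)=\ell(-z)$, so that $s(z)+s(-z)=1$. The \emph{sigmoid loss} has $s(z)=1/(1+e^{-z})$. For scores $f_1,\dots,f_k$, CSMPU \cite{csmpu} uses the losses
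\[
\mathcal L_j=s(-f_j)+s(f_k)\quad(j\le K),\qquad \mathcal L_k=s(-f_k)+s(\max_jf_j)
\]
and the objective $J(f)=\sum_j2\pi_j\E_{p_j}\mathcal L_j+\E_u\mathcal L_k-2(1-\pi_k)$. Since $2\pi_jp_j=\beta_jp_u$ and $s$ is increasing,
\begin{equation}\label{eq:J}
J(f)=1+\E_u[(B-1)s(f_k)]+F,\qquad F=\E_u\Big[\max_js(f_j)-\sum_j\beta_js(f_j)\Big].
\end{equation}
The predicted class is the first maximizer among all $k$ scores. We write $\err(h)=\Pr(h(x)\ne y)$.

\subsection{Sparsemax}
The Euclidean projection $\sigma^*$ of $\beta$ onto the probability simplex is called $\operatorname{sparsemax}(\beta)$ \cite{ma}. It equals $\sigma_j^*=(\beta_j-\tau)_+$, where $\tau$ makes the entries sum to one. Equivalently, it is the only probability vector $\sigma$ supported on the maximizers of $\beta-\sigma$. The threshold $\tau$ has sign $\chi$. We write
\[
\lambda_j=\beta_j-\sigma_j^*=\min\{\beta_j,\tau\}.
\]
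All these quantities depend on $x$.

\subsection{Training Procedure}
Let $f_j(x)=\ip{w_j}{\phi(x)}$ for $j\le k$, where $\phi$ maps into a Hilbert space. Each step of SGD draws fresh mini-batches of fixed sizes from $p_1,\dots,p_K,p_u$. It then takes a gradient step of constant size $\gamma$ on the empirical objective, differentiating the maximum at the first maximizing observed class $I_n(x)$. Let $h_n$ be the classifier after $n$ steps, and put $t_n=\gamma n$.

Write $W=(w_1,\dots,w_K)$. A \emph{selection} assigns to each $x$ a probability vector $\sigma(x)$ supported on the maximizing observed classes. It defines the residual and the descent direction
\[
r_j=(\beta_j-\sigma_j)s'(f_j),\qquad D=\big(\E_u[r_j\phi]\big)_{j\le K}.
\]
With the selection concentrated on $I_n$, SGD reads
\begin{equation}\label{eq:sgd}
W_{n+1}=W_n+\gamma(D_n+\xi_n),
\end{equation}
where $\xi_n$ is a martingale difference. The vector $-w_k$ obeys the same recursion with $K=1$ and $\beta_1=B$. Our general arguments about $W$ allow $K=1$, so they also cover $-w_k$.

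The integrand of $F$ becomes convex in the score vector $z$ after adding $\Lambda\|z\|^2/2$, where $\Lambda=3\sup|s''|$. Hence two score vectors at the same input, with any selections, satisfy
\begin{equation}\label{eq:osl}
\ip{z-z'}{r-r'}\le\Lambda\|z-z'\|^2.
\end{equation}
On a finite input space, $F$ is thus a convex function of $W$ minus a quadratic. Such a function has a unique \emph{gradient flow} from every initial point \cite[Ch.~III]{brezis}: a locally Lipschitz curve with $\dot W=D$, for some selection, at almost every time. At almost every time all maximal scores at an input have the same derivative, so $\dot F=-\|\dot W\|^2$.

\section{The Sparsemax Classifier}\label{sec:sp}
\subsection{What the Objective Leaves Open}
\begin{lemma}\label{lem:free}
For the sigmoid loss and any measurable $h:\X\to\{1,\dots,K\}$, there is a sequence of score functions along which $J$ tends to its infimum and which predicts $h(x)$ at every accepted input.
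\end{lemma}
The proof is in Appendix~\ref{app:static}. Here and below, $\inf J$ is taken over all score functions.

We note that \eqref{eq:J} also gives
\[
J(f)-\E[\mathcal L_y]=\E_u\sum_j\eta_j\big(\max_is(f_i)-s(f_j)\big)\ge0 .
\]
So the unbiasedness identity of \cite[Theorem~1]{csmpu} requires every observed class with positive posterior to have maximal score. We do not use that identity.

\subsection{Definition and Error Bound}
Consider a single input and ignore the factor $s'$. Labeled data raise score $j$ at rate $\beta_j$, while unlabeled data lower the current leader at rate one. If several scores rise together, they must share the penalty so that their net rates $\beta_j-\sigma_j$ agree. This suggests $\sigma=\sigma^*$. The share of a class is also the fraction of time for which it leads, which motivates the following definition.

\begin{definition}
The classifiers $\hsp$ and $h^*$ predict $k$ when $\chi(x)=-1$. At accepted inputs, $\hsp$ draws its prediction from $\sigma^*(x)$, and $h^*$ predicts a most probable observed class.
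\end{definition}
Among the classifiers that minimize the detection error, $h^*$ has the smallest multi-class error. It is a Bayes classifier if at every accepted input some observed class is most probable.

\begin{theorem}\label{thm:error}
For every distribution,
\[
\err(\hsp)\le(4-2\sqrt2)\,\err(h^*),\qquad \err(\hsp)\le\Big(2-\frac1K\Big)\inf_h\err(h).
\]
Both constants are optimal for every $K\ge2$.
\end{theorem}
The proof is in Appendix~\ref{app:static}. The second constant comes from the detection threshold: $h^*$ itself has the same worst-case ratio to the Bayes error.

\section{Theoretic Analysis}\label{sec:th}
\subsection{Kernels of Shrinking Bandwidth}
The first result needs no smoothness or positivity of the posteriors. It covers the sigmoid, tanh and unhinged losses of \cite{csmpu}.

\begin{theorem}\label{thm:kernel}
Let $p_u$ have a bounded density on $\mathbb R^d$. Assume $s'>0$, with $s'$ and $s''$ bounded, and let
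\[
\ip{\phi(x)}{\phi(x')}=(2\pi b^2)^{-d/2}e^{-\|x-x'\|^2/(2b^2)}.
\]
Fix $T>0$ and run $N$ steps of SGD from zero with $\gamma=T/N$. If $b\to0$ and $Nb^d\to\infty$, then for every bounded measurable function $H$,
\[
\frac1N\sum_{n<N}\E_uH(x,h_n(x))\longrightarrow\E\,H(x,\hsp(x))\quad\text{in mean}.
\]
In particular, the average of $\err(h_n)$ converges in mean to $\err(\hsp)$.
\end{theorem}
The proof is in Appendix~\ref{app:kernel}.

\subsection{Fixed Features and Support Vectors}
We now fix the features and train indefinitely. \emph{For the rest of this section and the next, the loss is the sigmoid loss and $\X$ is finite.} Let $\mu(x)>0$ be the mass of $x$ under $p_u$.

\begin{definition}
The distribution is \emph{generic} if, at every input, all observed classes have positive posterior and no set of them has total posterior $1/2$. The features are \emph{regular} if the following hold.
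\begin{enumerate}
\item The detection problem has a maximum-margin solution
\[
\hat w=\arg\min\{\|w\|:\chi(x)\ip{w}{\phi(x)}\ge1\text{ for all }x\}.
\]
\item With $\theta(x)=\chi(x)\ip{\hat w}{\phi(x)}$, the \emph{support vectors} $S=\{x:\theta(x)=1\}$ have linearly independent features.
\item The expansion $\hat w=\sum_{x\in S}a(x)\chi(x)\phi(x)$ has all $a(x)>0$.
\end{enumerate}
\end{definition}
Assume both properties in this subsection, and put $U=(\hat w,\dots,\hat w)$. An \emph{offset} is any $Z=(Z_1,\dots,Z_K)$ such that
\begin{equation}\label{eq:offset}
\ip{Z_j}{\phi(x)}=g_j(x):=\chi(x)\log\frac{\mu(x)|\lambda_j(x)|}{a(x)}\qquad(x\in S).
\end{equation}
The first lemma identifies the ray that the flow follows. The second shows that SGD stays near this ray.

\begin{lemma}\label{lem:flow}
If the gradient flow drives $F$ to its infimum over all score functions, then $W(t)-U\log t$ converges to an offset.
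\end{lemma}

\begin{lemma}\label{lem:trap}
Fix an offset $Z$ and a sufficiently small $\rho>0$, and put $\Delta_n=W_n-U\log t_n-Z$. There are $C,\nu>0$ such that the following holds whenever $\gamma\le1\le t_{n_0}$. Given $W_{n_0}$, with probability at least
\[
1-\big(\|\Delta_{n_0}\|^2+Ct_{n_0}^{-\nu}\big)/\rho^2,
\]
we have $\|\Delta_n\|\le\rho$ for all $n\ge n_0$, and for all $x\in S$ and $j\le K$,
\[
\ip{\Delta_{n,j}}{\phi(x)}\to0,\qquad \frac1N\sum_{n=n_0}^{N}\mathbf 1[I_n(x)=j]\to\sigma_j^*(x).
\]
\end{lemma}

\begin{theorem}\label{thm:sv}
Let the distribution be generic and the features regular. Suppose that the gradient flow from the initial weights drives $J$ to $\inf J$. Then, with probability tending to one as $\gamma\to0$, SGD from the same weights has the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] The vectors $w_j-\hat w\log n$ for $j\le K$, and $w_k+\hat w\log n$, stay bounded. Hence $J\to\inf J$, and eventually $h_n(x)=k$ exactly when $\chi(x)=-1$.
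\item[(b)] For $x\in S$ and $i,j\le K$, $f_i(x)-f_j(x)\to\log(\lambda_i(x)/\lambda_j(x))$.
\item[(c)] For $x\in S$, the empirical distribution of $h_1(x),\dots,h_n(x)$ converges to the law of $\hsp(x)$.
\end{enumerate}
\end{theorem}
The proofs are in Appendices~\ref{app:flow} and~\ref{app:sgd}.

\paragraph*{Discussion}
The limits in (b) and (c) depend only on the posterior at $x$. For example, let $k=3$ and let a support vector have posterior $(0.6,0.3,0.1)$. Then the two observed scores merge, and the prediction never settles: it is class $1$ for $80\%$ of the steps and class $2$ for $20\%$. A smaller step or a larger batch does not change these frequencies.

\subsection{Global Convergence and Diagonal Dominance}
Theorem~\ref{thm:sv} assumes successful optimization and describes only the support vectors. One condition on the features removes both restrictions, and it is necessary up to its boundary case.

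\begin{theorem}\label{thm:dom}
Suppose that the Gram matrix $G=(\ip{\phi(x)}{\phi(x')})_{x,x'\in\X}$ has an inverse $A$.
\begin{enumerate}
\item[(a)] Let $A_{xx}>\sum_{x'\ne x}|A_{xx'}|$ for all $x$. For every generic distribution on a subset of $\X$ and every initialization, the hypotheses of Theorem~\ref{thm:sv} hold, and $S$ is the whole support. In particular, with probability tending to one as $\gamma\to0$,
\[
\lim_{N\to\infty}\frac1N\sum_{n\le N}\err(h_n)=\err(\hsp)\le(4-2\sqrt2)\,\err(h^*).
\]
\item[(b)] Let $A_{xx}<\sum_{x'\ne x}|A_{xx'}|$ for some $x$, and let $0<\varepsilon<1/2$. There are a generic distribution on a subset of $\X$ with $\err(h^*)\le\varepsilon$, and an initialization, with the following property. For every $\gamma\le1$, with probability at least $1-\varepsilon$, SGD has $J\to\inf J$ and $\err(h_n)\ge1-\varepsilon$ at all steps.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:dom}. Part (a) covers orthogonal features, with or without a shared bias coordinate, and Gaussian kernels of sufficiently small fixed bandwidth. It also covers $G=(I+L)^{-1}$ for the Laplacian $L$ of any graph with nonnegative weights, so the inputs may be strongly coupled.

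\section{Failure from Zero Initialization}\label{sec:fail}
If the support vectors span the feature space, Theorem~\ref{thm:sv}(b) determines the limit of every $w_i-w_j$. The limiting differences between observed scores at the other inputs are then extrapolated from $S$, whichever observed classes occur there. An input that is easy to detect can therefore be misclassified permanently.

\begin{theorem}\label{thm:fail}
Let $k=3$ and $0<\varepsilon<1/6$, and consider the following distribution.
\[
\begin{array}{c|ccc}
 &x_1&x_2&x_3\\\hline
\phi&(1,0)&(0,1)&(2,1)\\
\mu&\varepsilon&\varepsilon&1-2\varepsilon\\
(\eta_1,\eta_2,\eta_3)&(1-2\varepsilon,\varepsilon,\varepsilon)&(\varepsilon,1-2\varepsilon,\varepsilon)&(\varepsilon,1-2\varepsilon,\varepsilon)
\end{array}
\]
A linear model attains the Bayes error $2\varepsilon$. With the sigmoid loss, and with probability tending to one as $\gamma\to0$, SGD from zero has $J\to\inf J$ and $\err(h_n)\ge1-3\varepsilon$ for all large $n$.
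\end{theorem}
The proof is in Appendix~\ref{app:fail}.

\section{Conclusion}\label{sec:con}
The CSMPU objective determines which inputs are accepted and leaves their labels to the optimizer. In the kernel and diagonally dominant regimes above, SGD assigns these labels with sparsemax frequencies and loses at most a factor $4-2\sqrt2$ against $h^*$. For general regular features the law holds at the support vectors of the detection problem, and the error elsewhere can be nearly one. The experiments in \cite{csmpu} use trained encoders, Adam, repeated passes over the data and, in most variants, a risk correction. Our theorems do not cover these ingredients.

\appendices
\section{Proofs of Lemma~\ref{lem:free} and Theorem~\ref{thm:error}}\label{app:static}
\emph{Lemma~\ref{lem:free}.} Pointwise,
\[
\max_js(f_j)-\sum_j\beta_js(f_j)\ge(1-B)\max_js(f_j)\ge-(B-1)_+,\qquad (B-1)s(f_k)\ge-(1-B)_+ .
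\]
The scores $f_j=n\chi+\mathbf 1[h=j]$ and $f_k=-n\chi$ approach both bounds as $n\to\infty$. Dominated convergence finishes the proof.

\emph{Theorem~\ref{thm:error}.} We compare conditional errors at an accepted input, since elsewhere both classifiers are Bayes optimal. Assume that $\eta_1$ is the largest observed posterior, and let $m$ be the size of the support of $\sigma^*$. If $m=1$, then $\hsp=h^*$ at this input. Otherwise put $\kappa=1-1/m$ and $u=1-\sigma_1^*\in[0,\kappa]$.

On the support we have $2\eta_j=\sigma_j^*+\tau$. Summing gives $1+m\tau\le2$. Therefore
\[
2(1-\eta_1)=1+u-\tau\ge u+\kappa,
\]
while the Cauchy--Schwarz inequality gives
\[
2\Big(\eta_1-\sum_j\sigma_j^*\eta_j\Big)=\sigma_1^*-\|\sigma^*\|^2\le u(1-u)-\frac{u^2}{m-1}=u-\frac{u^2}{\kappa}.
\]
With $z=u/\kappa$, the relative excess error is at most $z(1-z)/(1+z)$. This is maximized at $z=\sqrt2-1$, with value $3-2\sqrt2$. Equality holds when $\eta_2=\dots=\eta_K=1/(\sqrt2K)$ and $\eta_k=0$. By continuity, the same ratio is approached with $\eta_k>0$.

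Since $4-2\sqrt2<2-1/K$, the second bound remains to be checked only at accepted inputs where class $k$ is most probable. There the Bayes error is $B/2>1/2$. The vectors $\sigma^*$ and $\beta$ are ordered alike, so $\sum_j\sigma_j^*\eta_j\ge B/(2K)$. The ratio is thus at most $2/B-1/K<2-1/K$. Equal observed posteriors with $B\downarrow1$ approach this value. \hfill$\square$

\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}
In the remaining proofs, $c$ and $C$ are positive constants that do not depend on the time, the step size or the bandwidth. In this proof, $p$ is the density of $p_u$, functions are measured in $L^2(p_u)$, and $b\le1$.

Let $(\Gamma w)(x)=\ip{w}{\phi(x)}$, so that $\Gamma^*\psi=\E_u[\psi\phi]$. Then $\Gamma\Gamma^*\psi$ is the convolution of $p\psi$ with a Gaussian density. Consequently $\|\Gamma\|^2\le\sup p$, and $\Gamma\Gamma^*\psi\to p\psi$ as $b\to0$, uniformly for $\psi$ in a compact set.

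\emph{A reference trajectory.} Let $\Phi'=s'(\Phi)$ with $\Phi(0)=0$, and put $f^*_{t,j}=\Phi(tp\lambda_j)$. Since $\Phi$ is strictly increasing, $\sigma^*$ is a selection for $f_t^*$. Its residual is $r^*_{t,j}=\lambda_js'(f^*_{t,j})$, and $f_t^*=p\int_0^tr_u^*\,du$. The residual is uniformly bounded and Lipschitz in $t$, and its integrals for $t\le T$ form a compact set. Hence $W_n^*=\gamma\sum_{i<n}\Gamma^*r^*_{t_i}$ satisfies
\[
\varepsilon:=\max_{n\le N}\|\Gamma W_n^*-f^*_{t_n}\|\to0 .
\]

\emph{Convergence of the scores.} Let $\Delta_n=W_n-W_n^*$, and let $f_n,\sigma_n,r_n$ be the scores, selection and residual at step $n$. By \eqref{eq:osl} and the boundedness of residuals,
\[
\ip{\Gamma\Delta_n}{r_n-r^*_{t_n}}\le\Lambda\|f_n-f^*_{t_n}\|^2+C\varepsilon\le C\|\Delta_n\|^2+C\varepsilon .
\]
Also $\E\|\xi_n\|^2\le Cb^{-d}$. Thus \eqref{eq:sgd} gives
\[
\E\|\Delta_{n+1}\|^2\le(1+C\gamma)\E\|\Delta_n\|^2+C\gamma\varepsilon+C\gamma^2b^{-d}.
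\]
It follows that $\max_{n\le N}\E\|\Delta_n\|^2\le C(\varepsilon+\gamma b^{-d})\to0$, and so $\max_{n\le N}\E\|f_n-f^*_{t_n}\|^2\to0$.

\emph{Convergence of the selections.} The limiting scores have ties, so they do not determine the predictions. We use the accumulated residual $Q_n=\gamma\sum_{i<n}(r_i-r^*_{t_i})$ instead. It is uniformly bounded, and
\[
\Gamma^*Q_n=\Delta_n-\gamma\sum_{i<n}\xi_i\to0
\]
in mean square, uniformly in $n\le N$. For fixed $\psi\in L^2(p_u)$ we obtain
\[
\ip{Q_{n,j}}{p\psi}=\ip{\Gamma^*Q_{n,j}}{\Gamma^*\psi}+\ip{Q_{n,j}}{p\psi-\Gamma\Gamma^*\psi}\to0
\]
in mean. Moreover,
\[
r_{i,j}-r^*_{t_i,j}=(\sigma_j^*-\sigma_{i,j})s'(f^*_{t_i,j})+O(|f_{i,j}-f^*_{t_i,j}|).
\]
Therefore
\begin{equation}\label{eq:weak}
\int_0^T\E_u\big[(\sigma_{\lfloor t/\gamma\rfloor,j}-\sigma_j^*)\Psi(t,x)\big]\,dt\to0\quad\text{in mean}
\end{equation}
whenever $\Psi=\mathbf 1[t\le t']\,\psi\,p\,s'(f^*_{t,j})$. The factor $p\,s'(f^*_{t,j})$ is bounded and almost everywhere positive, so these functions span a dense subspace of $L^2(dt\times p_u)$. Since selections are bounded, \eqref{eq:weak} extends to that whole space. We take $\Psi=\mathbf 1[\chi=1]H(x,j)$.

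\emph{Detection.} For $t>0$, the limit $\Phi(tp\tau)$ of $\max_jf_j$ has sign $\chi$ almost everywhere. By the case $K=1$, so does the limit $\Phi(tp(B-1))$ of $-f_k$. The events $\{h_n(x)=k\}$ and $\{\chi(x)=-1\}$ therefore agree outside a set whose probability, averaged over $n$, tends to zero. Together with \eqref{eq:weak}, this proves the theorem. The error corresponds to $H(x,j)=1-\eta_j(x)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
For a gradient flow, write $E(t)=F(W(t))-\lim_{u\to\infty}F(W(u))\ge0$. The following estimate is used again in Appendix~\ref{app:dom}.

\begin{lemma}\label{lem:lyap}
Let $V$ be a fixed vector such that, for almost all large $t$,
\[
\ip{V}{\dot W}\ge E-Ct^{-2},\qquad \ip{V}{W}\ge\|V\|^2\log t-C .
\]
Then $\int_1^\infty\|t\dot W-V\|^2\,dt/t<\infty$.
\end{lemma}
\begin{IEEEproof}
The function $tE+\ip{V}{W}-\|V\|^2\log t$ is bounded below. For large $t$, its derivative is
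\[
E-t\|\dot W\|^2+\ip{V}{\dot W}-\frac{\|V\|^2}{t}\le-\frac{\|t\dot W-V\|^2}{t}+\frac{C}{t^2}.
\]
Integrating proves the claim.
\end{IEEEproof}

\emph{The direction.} Put $v_j=s(-\chi f_j)$ and $e=\chi\sum_j(\beta_j-\sigma_j)v_j$. By Appendix~\ref{app:static}, $e$ is the pointwise excess of the integrand of $F$ over its infimum. Hence $E=\sum_x\mu e$.

If $\chi=1$, then $e=\sum_j\beta_jv_j-\min_jv_j\ge(1-1/B)\sum_j\beta_jv_j$. If $\chi=-1$, then $e\ge(1-B)\max_jv_j$. In both cases $v_j\le CE$. Since $s'(f_j)=v_j-v_j^2$ and $\theta\ge1$,
\[
\ip{U}{\dot W}=\sum_x\mu\theta e+O(E^2)\ge E-CE^2 .
\]
For large $t$ this gives $\dot E=-\|\dot W\|^2\le-cE^2$. Thus $E\le C/t$, and $\chi f_j\ge\log t-C$ everywhere. As $\|\hat w\|^2=\sum_Sa$,
\[
\ip{U}{W}=\sum_j\sum_{x\in S}a\chi f_j\ge\|U\|^2\log t-C .
\]
By Lemma~\ref{lem:lyap}, $Y(u)=W(e^u)-uU$ has a square-integrable derivative on $[0,\infty)$. In particular $\|Y(u)\|=O(\sqrt u)$. Outside $S$ we have $\theta>1$, so there $|r_j|\le Ct^{-1-\nu}$ for some $\nu>0$. The component of $Y$ orthogonal to the span of $\phi(S)$ therefore converges.

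\emph{The offset.} Choose $u_m\in[m,m+1]$ at which the flow equation holds and $Y'(u_m)\to0$. Along $t=e^{u_m}$ we have $t\dot W\to U$, so linear independence on $S$ gives
\begin{equation}\label{eq:force}
t\mu(\beta_j-\sigma_j)s'(f_j)\to\chi a\qquad(x\in S,\ j\le K).
\end{equation}
The limit does not depend on $j$. Fix $x\in S$, a limit point $\bar\sigma$ of $\sigma(x)$, and a class $i$ with $\bar\sigma_i>0$. Along the corresponding subsequence, $f_i$ is eventually maximal.

If $\chi=1$, all scores are eventually positive, so $s'(f_i)\le s'(f_j)$. Then \eqref{eq:force} yields $\beta_i-\bar\sigma_i\ge\beta_j-\bar\sigma_j$ for all $j$. If $\chi=-1$, then \eqref{eq:force} forces $\sigma_j>\beta_j>0$ for all $j$. All scores are then tied, and the same inequality holds with equality.

In both cases $\bar\sigma$ is supported on the maximizers of $\beta-\bar\sigma$, so $\bar\sigma=\sigma^*$. Now \eqref{eq:force} and $s'(f_j)\sim e^{-\chi f_j}$ give $f_j-\chi\log t\to g_j$ along the chosen times. The oscillation of $Y$ on $[m,m+1]$ tends to zero, so the limit holds as $t\to\infty$. \hfill$\square$

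\section{Proofs of Lemma~\ref{lem:trap} and Theorem~\ref{thm:sv}}\label{app:sgd}
\emph{A drift inequality.} Let $t\ge1$ and $W=U\log t+Z+\Delta$ with $\|\Delta\|\le\rho$. Put $\delta_j(x)=\ip{\Delta_j}{\phi(x)}$ for $x\in S$, and take $\rho$ so small that $|\delta_j|\le1$. We claim that, for every selection and some $\nu\in(0,1]$,
\begin{equation}\label{eq:drift}
\ip{\Delta}{tD-U}\le-c\|\delta\|^2+Ct^{-\nu}.
\end{equation}
An input outside $S$ contributes $O(t^{1-\theta(x)})$. At $x\in S$, \eqref{eq:offset} gives
\begin{equation}\label{eq:local}
t\mu r_j=a\Big(\chi+\frac{\sigma_j^*-\sigma_j}{|\lambda_j|}\Big)e^{-\chi\delta_j}+O(1/t).
\end{equation}
Its contribution $\sum_j\delta_j(t\mu r_j-\chi a)$ is therefore
\[
a\sum_j\chi\delta_j(e^{-\chi\delta_j}-1)+a\sum_j\frac{\sigma_j^*-\sigma_j}{|\lambda_j|}\,\delta_je^{-\chi\delta_j}+O(1/t).
\]
The first term is at most $-a\sum_j\delta_j^2/2$.

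For the second, let $M=\{j:\lambda_j=\tau\}$. This is the set of maximizers of $g_j$, and it contains the support of $\sigma^*$. For small $\rho$, the maximizers of $f_j$ are the maximizers of $\delta_j$ within $M$. The function $ze^{-\chi z}$ increases on $[-1,1]$, so $\sigma$ maximizes the average of $\delta_je^{-\chi\delta_j}$ among probability vectors on $M$. As $|\lambda_j|$ is constant on $M$, the second term is nonpositive. This proves \eqref{eq:drift}.

\emph{Trapping.} While $\|\Delta_n\|\le\rho$, every $s'(f_j(x))$ is at most $C/t_n$. Hence $\|\gamma\xi_n\|$ and $\|\Delta_{n+1}-\Delta_n\|$ are at most $C/n$, and
\begin{equation}\label{eq:rec}
\Delta_{n+1}=\Delta_n+\frac{t_nD_n-U}{n}+\gamma\xi_n+O(n^{-2}).
\end{equation}
Write $\delta_n$ for the array $\delta$ at step $n$. By \eqref{eq:drift} and $1/n\le t_n^{-\nu}$,
\[
\E\big[\|\Delta_{n+1}\|^2\mid W_n\big]\le\|\Delta_n\|^2-\frac{c\|\delta_n\|^2}{n}+\frac{C}{n\,t_n^{\nu}} .
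\]
Let $n_*$ be the first $n\ge n_0$ with $\|\Delta_n\|>\rho$. Then $\|\Delta_{n\wedge n_*}\|^2+\sum_{i\ge n}C/(i\,t_i^\nu)$ is a nonnegative supermartingale. The series is $O(t_{n_0}^{-\nu})$, so the maximal inequality gives the stated lower bound on $\Pr(n_*=\infty)$.

The same estimate shows that $\sum_{n_0\le n<n_*}\|\delta_n\|^2/n<\infty$ almost surely. On $\{n_*=\infty\}$ this forces $\delta_n\to0$. Indeed, if $\|\delta_n\|\ge2\varepsilon$, then $\|\delta_i\|\ge\varepsilon$ for $n\le i\le(1+\varepsilon/C)n$. Such a window contributes a fixed positive amount to the series, so it cannot occur for arbitrarily large $n$.

\emph{Frequencies.} Fix $x\in S$ and $j$. Choose $\phi^\dagger$ in the span of $\phi(S)$ with $\ip{\phi^\dagger}{\phi(x')}=\mathbf 1[x'=x]$ for $x'\in S$. On $\{n_*=\infty\}$ we have $q_n:=\ip{\Delta_{n,j}}{\phi^\dagger}\to0$. By \eqref{eq:local} and \eqref{eq:rec},
\[
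n(q_{n+1}-q_n)=\frac{a}{|\lambda_j|}\big(\sigma_j^*-\mathbf 1[I_n(x)=j]\big)+\zeta_n+o(1),
\]
where $\zeta_n=\mathbf 1[n<n_*]\,t_n\ip{\xi_{n,j}}{\phi^\dagger}$ is a bounded martingale difference. The averages of $\zeta_n$ tend to zero almost surely. So do the averages of the left side, by summation by parts and $q_n\to0$. This proves Lemma~\ref{lem:trap}.

\emph{Theorem~\ref{thm:sv}.} Let $Z$ be the offset from Lemma~\ref{lem:flow}, and put $d_n=W_n-W(t_n)$. Descent directions and noise are bounded. So for almost every $t\in[t_n,t_{n+1}]$, \eqref{eq:osl} gives
\[
\ip{d_n}{D_n-\dot W(t)}\le C\|d_n\|^2+C\gamma .
\]
Thus $\E\|d_{n+1}\|^2\le(1+C\gamma)\E\|d_n\|^2+C\gamma^2$. For fixed $T\ge1$ and $n_0=\lceil T/\gamma\rceil$, it follows that $\E\|d_{n_0}\|^2\to0$ as $\gamma\to0$. The failure probability in Lemma~\ref{lem:trap} then has upper limit at most
\[
\big(\|W(T)-U\log T-Z\|^2+CT^{-\nu}\big)/\rho^2 ,
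\]
which tends to zero as $T\to\infty$. Applying this to $W$ and to $-w_k$ gives (a). Part (b) follows from \eqref{eq:offset}; both sides vanish in the limit when $\chi=-1$, because then all $\lambda_j=\tau$. Part (c) follows from (a) and the frequencies of $I_n$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}
\emph{Part (a).} The inverse of a principal submatrix of $G$ is a Schur complement of $A$, and Schur complements preserve strict diagonal dominance. We may therefore assume that the support is $\X$. For $\omega\in\{\pm1\}^{\X}$, put
\[
a^\omega(x)=\omega(x)(A\omega)(x)>0,\qquad w^\omega=\sum_xa^\omega(x)\omega(x)\phi(x).
\]
Then $\ip{w^\omega}{\phi(x)}=\omega(x)$ and $\|w^\omega\|^2=\sum_xa^\omega(x)$. The optimality conditions give $\hat w=w^\chi$, as in \cite[Lemma~1]{hsu}. So the features are regular and $S=\X$. It remains to show that every flow minimizes $F$.

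\emph{All scores saturate.} Now put $v_j(x)=s(-|f_j(x)|)$, so that $s'(f_j)=v_j-v_j^2\in[v_j/2,v_j]$. Let $M$ be the set of maximizing classes at $x$. Then
\[
r_j=\beta_js'(f_j)\quad(j\notin M),\qquad \sum_{j\in M}r_j=\Big(\sum_{j\in M}\beta_j-1\Big)s'(\max_jf_j).
\]
By genericity, all these coefficients are bounded away from zero. Since the features are independent,
\begin{equation}\label{eq:grad}
c\|v\|\le\|\dot W\|\le C\|v\|,\qquad\text{and hence}\qquad\|\dot v\|\le C\|v\|^2 .
\end{equation}
We get $\int_t^\infty\|v\|^2\le CE(t)<\infty$. So $v$ has finite variation, its limit is zero, and $\|v(t)\|\le CE(t)$. Each score thus tends to $+\infty$ or $-\infty$. Let $\omega_j(x)$ be its eventual sign.

\emph{The signs are correct.} For large $t$ we have $s(f_j)=\mathbf 1[\omega_j=1]-\omega_jv_j$, and $\sum_j\sigma_j\mathbf 1[\omega_j=1]=\max_j\mathbf 1[\omega_j=1]$. Consequently
\[
E=\sum_x\mu\sum_j\omega_j(\beta_j-\sigma_j)v_j\le C\|v\| .
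\]
With \eqref{eq:grad} this gives $\dot E\le-cE^2$. Therefore $\|v\|\le CE\le C/t$ and $|f_j|\ge\log t-C$. The vector $V=(w^{\omega_1},\dots,w^{\omega_K})$ now satisfies
\[
\ip{V}{\dot W}=\sum_{x,j}\mu\omega_jr_j=E+O(t^{-2}),\qquad
\ip{V}{W}=\sum_{x,j}a^{\omega_j}|f_j|\ge\|V\|^2\log t-C .
\]
By Lemma~\ref{lem:lyap}, $t\mu r_j\to\omega_ja^{\omega_j}$ along some sequence of times. As $a^{\omega_j}>0$, at some late time every $\beta_j-\sigma_j$ has sign $\omega_j$.

Fix an input. If all $\omega_j=1$, summing over $j$ gives $B>1$. If some $\omega_j=-1$, then $\sigma_j>0$, so the negative score $f_j$ is maximal. All signs are then $-1$, and summing gives $B<1$. Thus $\omega_j=\chi$ for all $j$, and $F$ tends to its infimum. The case $K=1$ treats $w_k$, which proves (a).

\emph{Part (b).} The violating row yields signs $\chi$ with $\chi(x)(A\chi)(x)<0$. Consider the maximum-margin solution for these signs. If all margins were one, its dual coefficients would be $\chi(x')(A\chi)(x')$, contradicting their nonnegativity. So some $x_0$ has margin greater than one. Replacing $\chi$ by $-\chi$ if necessary, assume $\chi(x_0)=1$.

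Let $S$ be the set of inputs with positive dual coefficient. On $S\cup\{x_0\}$ the solution is unchanged and the features are regular. Choose a generic distribution on this set with signs $\chi$ and $\Pr(x=x_0,\,y=2)\ge1-\varepsilon$. Then $\err(h^*)\le\varepsilon$, and every classifier with $h(x_0)\ne2$ has error at least $1-\varepsilon$.

By linear independence, there is an offset with $\ip{Z_1-Z_2}{\phi(x_0)}=1$. Take $\rho$ small, with $2\rho\|\phi(x_0)\|<1$. Initialize at $W=U\log T+Z$, and initialize $-w_k$ in the same way with an offset for $K=1$. Number the steps from $n_0=\lceil T/\gamma\rceil$, so that $\|\Delta_{n_0}\|\le\|U\|/T$. For large $T$, Lemma~\ref{lem:trap} keeps both blocks within $\rho$ of their rays with probability at least $1-\varepsilon$. On this event $J\to\inf J$, and $f_1(x_0)>f_2(x_0)$ at every step. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
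The weights $w_1=(1,-1)$, $w_2=(0,2)$, $w_3=0$ attain the Bayes error. The distribution is generic, every input is accepted, and the features are regular with $\hat w=(1,1)$ and $S=\{x_1,x_2\}$. We first show that the flow from zero minimizes $J$.

Each coordinate $z$ of $-w_3$ satisfies $\dot z\ge cs'(z)$, so it tends to $+\infty$. For the observed classes,
\[
r_1+r_2=\beta_1s'(f_1)+\beta_2s'(f_2)-s'(\max_jf_j)
\]
is continuous in $W$. When $f_1+f_2\ge0$, the lower score has the larger value of $s'$, so
\[
r_1+r_2\ge\min\{\beta_1,\beta_2,B-1\}\max_js'(f_j)>0 .
\]
The features are nonnegative, so the set where $w_1+w_2\ge0$ coordinatewise is invariant, and \eqref{eq:grad} holds on it. As in Appendix~\ref{app:dom}, each observed score tends to $\pm\infty$.

Suppose that $f_j(x_i)\to-\infty$ for some $i,j\in\{1,2\}$. Eventually $j$ is not maximal at $x_i$, and
\[
\dot f_j(x_i)=\varepsilon\beta_j(x_i)s'(f_j(x_i))+(1-2\varepsilon)\ip{\phi(x_i)}{\phi(x_3)}\,r_j(x_3).
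\]
For $j=2$ both terms are positive, because $\beta_2(x_3)>1$. This is a contradiction, so both coordinates of $w_2$ tend to $+\infty$. For $j=1$ and large $t$, the second term is negative only if
\[
f_1(x_3)\ge f_2(x_3)\ge|f_1(x_i)|+f_2(x_{3-i}).
\]
It is then $o(s'(f_1(x_i)))$. So $\dot f_1(x_i)$ is eventually positive, again a contradiction. Hence all observed scores tend to $+\infty$, and $J\to\inf J$.

Theorem~\ref{thm:sv} now applies. We have $\lambda(x_1)=(1-4\varepsilon,2\varepsilon)$ and $\lambda(x_2)=(2\varepsilon,1-4\varepsilon)$. Therefore
\[
w_1-w_2\to(L,-L),\qquad L=\log\frac{1-4\varepsilon}{2\varepsilon}>0 .
\]
At $x_3$ this gives $f_1-f_2\to L>0$. Eventually $h_n(x_3)=1$, and the error is at least $(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon$. \hfill$\square$

\end{document}
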